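# A deterministic (1 − 1/e)-approximation for influence maximization in the CT-IC model with a fixed time restriction

Claude

*Autonomous unpublished manuscript*

**Keywords:** Influence maximization; Influence diffusion model; Submodularity; Derandomization; Approximate counting

## Abstract

Influence maximization asks for $k$ seeds that activate as many nodes as possible in expectation. In the CT-IC model of Kim, Lee and Yu, active nodes make repeated attempts and the process stops at time $T$. Their main theorem shows that the influence spread is monotone and submodular. The resulting greedy guarantee needs values of the spread, which are #P-hard to compute already for $T=3$ and are therefore estimated by sampling. This paper removes the sampling for every fixed $T$, on all directed graphs and for all rational attempt probabilities. We first approximate any activation probability within a factor $1\pm\varepsilon$ in deterministic time $(n^T/\varepsilon)^{O(T)}\mathrm{poly}(\ell)$, where $n$ is the number of nodes and $\ell$ is the input length. For fixed $T$ this gives a deterministic polynomial-time $(1-1/e)$-approximation, and no larger constant is possible unless P = NP. Finally, for fixed $T$ and $\varepsilon$, we construct in deterministic polynomial time one explicit monotone submodular function that is within $1\pm\varepsilon$ of the spread on all seed sets. The running times are not polynomial when $T$ is unrestricted.

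## 1. Introduction

A viral marketing campaign recruits a few customers and relies on them to persuade others before the campaign ends. Kempe, Kleinberg and Tardos [2] formulated the choice of these customers as the *influence maximization problem* and studied it under the Independent Cascade (IC) model. Kim, Lee and Yu [1] added repeated attempts and a time restriction $T$, obtaining the *CT-IC model*. Their main theorem states that the influence spread $\sigma(\cdot,T)$ is monotone and submodular. Hence the greedy algorithm achieves ratio $1-1/e$ if it is given the exact values of $\sigma$ [3].

These values are not available. Computing them is #P-hard even for the IC model stopped after three steps [4, Theorem 2.1]. Algorithms with guarantees on general graphs, from Monte Carlo greedy to the recent nearly linear-time algorithms [5–7], use random samples and can fail. The deterministic algorithm CT-IPA of [1] comes with no approximation guarantee.

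This paper proves an effective form of the theorem of [1]: for every fixed $T$, the spread can be approximately evaluated and maximized in polynomial time without randomness. We assume nothing about degrees, cycles, or the size and decay of the probabilities. Throughout, $n$ is the number of nodes, $\ell$ is the bit length of the input, and all implied constants are absolute.

We first compute the probability that a given node is active at time $T$, with relative error $\varepsilon$, in deterministic time $(n^T/\varepsilon)^{O(T)}\mathrm{poly}(\ell)$ (Theorem 1). For fixed $T$ this is a fully polynomial-time approximation scheme (FPTAS), even when the probability is exponentially small.

We then obtain a deterministic $(1-1/e)$-approximation in time $n^{O(T^2)}\mathrm{poly}(\ell)$ (Theorem 2). There is no failure probability and no loss of $\varepsilon$. We know of no published deterministic polynomial-time algorithm with this ratio on general instances for any fixed $T\ge3$, even under the IC model.

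Finally, we construct an explicit monotone submodular function that is within $1\pm\varepsilon$ of $\sigma(\cdot,T)$ on all $2^n$ seed sets (Theorem 3). For fixed $T$ and $\varepsilon$ the construction takes polynomial time, and the exponent of $n$ is only $O(T)$.

These are complexity results. The running times are quasi-polynomial for polylogarithmic $T$ and inverse-polynomial $\varepsilon$, and the randomized algorithms remain much faster.

Section 2 reviews related work. Section 3 defines the model and derives a backward recursion. Section 4 evaluates the recursion deterministically. Section 5 gives the maximization algorithms, and Section 6 concludes.

## 2. Related work

**Submodularity of influence.** Submodularity was proved for the IC and linear threshold models in [2], and for general submodular threshold models by Mossel and Roch [10]. Chen [11] recently extended the latter result to higher-order differences. Chen, Lu and Zhang [9] proved submodularity for a model with meeting delays and a deadline, which is close to CT-IC. These structural results do not provide a deterministic way to evaluate the spread.

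**Randomized evaluation.** Borgs et al. [5] introduced reverse reachable sets. Seddighin [6] and Zhang [7] obtained ratio $1-1/e-\varepsilon$ under the IC model in nearly linear time for every budget. Sadeh, Cohen and Kaplan [12] bounded the number of simulations needed under a step limit. Feng, Fu and Guo [13] gave a randomized approximation scheme for two-terminal reliability with no limit on path length.

**Deterministic evaluation.** Exact polynomial-time methods are known for arborescences [1] and, under the IC model, for two steps [14] and for bounded pathwidth [15]. Požar and Krész [16] survey sampling-free estimators for general graphs and compare their accuracy experimentally.

For fixed $T$, activation is described by a DNF formula of polynomial size. Deterministic approximate counting is classical for formulas of constant width over unbiased bits [17]. However, encoding probabilities such as $1/\deg_{in}(v)$, which are used in [1], takes logarithmic width. The bound of Gopalan, Meka and Reingold [18] for such formulas is superpolynomial even for constant additive error.

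**Sources of the techniques.** The representation by random delays is from [1], and backward exploration follows [5]. The quadratic form attached to a coverage function is classical [19]. Our compression step derandomizes Maurey's sampling argument in the manner of kernel herding [20]. Buchbinder and Feldman [21] derandomize submodular maximization by keeping distributions of small support, and Yin and Zhang [22] compress partial products in deterministic counting. Our correction term follows the principle of adjoint error correction [23], in which the remaining error is a product of two small errors. Section 5.2 uses Lu's generator for combinatorial rectangles [24]; such generators were used for relative-error guarantees in min-wise hashing [25]. The new step is to use the algorithm for time $r-1$ to measure and correct the error of compressing the randomness at time $r$.

## 3. CT-IC model

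We first explain the difficulty (Section 3.1), then define the model (Section 3.2) and prove the property behind our algorithms (Section 3.3).

### 3.1. Motivation

Suppose that a seed has one attempt to activate $x$, with success probability $p$. Suppose also that $x$ reaches $v$ through $j$ two-edge paths whose edges succeed immediately. Then $v$ is active at time 3 with probability $p$. Treating the paths as independent gives $1-(1-p)^j$, which tends to 1 as $j$ grows.

A guarantee must therefore account for correlations between nodes. Their joint distribution has exponentially many outcomes, even after one step. We will replace such a distribution by a short list of outcomes and control the resulting error.

### 3.2. Model definition

Let $G=(V,E)$ be a simple directed graph with $n\ge2$ nodes, and let $T\ge1$. Every edge $(u,v)$ carries rational numbers $pp_0(u,v),\dots,pp_{T-1}(u,v)\in[0,1]$, which are listed in the input. Unlike [1], we do not require them to decrease.

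The seeds $S\subseteq V$ are active at time 0. A node $u$ activated at time $t_u$ makes an independent attempt on each inactive out-neighbor $v$ at every time $t$ with $t_u\le t<T$. The attempt succeeds with probability $pp_{t-t_u}(u,v)$, and then $v$ is active from time $t+1$ on. Let $ap_{S,T}(v)$ be the probability that $v$ is active at time $T$, and let

$$\sigma(S,T)=\sum_{v\in V}ap_{S,T}(v).$$

As in the proof of Theorem 1 of [1], the attempts can be drawn in advance. Each edge $a$ receives an independent *delay* $h(a)\in\{1,\dots,T,\infty\}$ with

$$\Pr[h(a)=j]=pp_{j-1}(a)\prod_{i=0}^{j-2}\bigl(1-pp_i(a)\bigr)\qquad(1\le j\le T).$$

A node is active at time $T$ exactly when some path from $S$ to it has total delay at most $T$. From now on we use only that the delays are independent and lie in $\{1,\dots,T,\infty\}$.

### 3.3. A backward recursion

A function $g$ on the subsets of a finite set $U$ is a *coverage function* if

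$$g(B)=\Pr[B\cap R\neq\emptyset]$$

for some random set $R\subseteq U$. Such a function is monotone, submodular and subadditive.

Fix $S$. A *request* is a pair $(u,j)$ of a node and a time. For $W\subseteq V$, the request is *met in $W$* if the induced graph $G[W]$ contains a path from $S\cap W$ to $u$ of total delay at most $j$. Paths with no edges are allowed. For $X\subseteq W\times\{0,\dots,T\}$, put

$$\Phi_W(X)=\Pr[\text{some request in }X\text{ is met in }W].$$

Then $\Phi_W$ is a coverage function, with $R$ the set of requests met in $W$. Moreover, $ap_{S,T}(v)=\Phi_V(\{(v,T)\})$.

Given $0\le r\le T$ and $X\subseteq W\times\{0,\dots,r\}$, define

$$D=\{u:(u,r)\in X\},\qquad W'=W\setminus D .$$

For $r\ge1$, let $Y_*=X\cap(W'\times\{0,\dots,r-1\})$. For each edge $a=(w,u)$ with $w\in W'$ and $u\in D$, let $Y_a=\{(w,r-h(a))\}$ if $h(a)\le r$, and let $Y_a=\emptyset$ otherwise. Put

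$$Y=Y_*\cup\bigcup_aY_a\ \subseteq\ W'\times\{0,\dots,r-1\}.\tag{1}$$

The set $Y$ is a union of at most $|E|+1\le n^2$ independent random sets, each with at most $T+1$ possible values. The construction of $D$, $W'$ and $Y$ does not involve $S$.

**Lemma 1.** *If $D\cap S\ne\emptyset$, then $\Phi_W(X)=1$. If $D\cap S=\emptyset$, then $\Phi_W(X)=0$ for $r=0$, and $\Phi_W(X)=\mathbb E\,\Phi_{W'}(Y)$ for $r\ge1$.*

**Proof.** A request at a seed is always met, and a request with time 0 is met only at a seed. This gives the first two claims. For the third, fix the delays. We show that some request of $X$ is met in $W$ if and only if some request of $Y$ is met in $W'$.

A request of $Y_*$ that is met in $W'$ belongs to $X$ and is met in $W$. If the request in $Y_a$ is met in $W'$, where $a=(w,u)$, then appending $a$ to its path meets $(u,r)\in X$.

Conversely, take a path in $G[W]$ that meets $(u,j)\in X$. If it avoids $D$, then $u\in W'$ and hence $j<r$. So $(u,j)\in Y_*$ is met in $W'$. Otherwise, let $u'$ be the first node of the path in $D$. It is not the starting node, because $D\cap S=\emptyset$. Let $a=(w,u')$ be the edge entering it. The part of the path up to $w$ lies in $W'$ and has delay at most $r-h(a)$. Thus $h(a)\le r$, and the request in $Y_a$ is met in $W'$.

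Finally, $Y$ depends only on edges entering $D$, which are independent of the edges of $G[W']$. Conditioning on $Y$ proves the formula. □

## 4. Deterministic computation of influence spread

By Lemma 1, it suffices to average a coverage function over a union of independent sets, given approximate values of the function. We first compress one distribution (Section 4.1). We then treat independent unions (Section 4.2) and apply the result recursively (Section 4.3).

### 4.1. Case of a single distribution

Let $g(B)=\Pr[B\cap R\ne\emptyset]$ be a coverage function on $U$. The algorithm has no access to $R$. It has only an *$\eta$-oracle*, which is a fixed function $\hat g$ such that $|\hat g(B)-g(B)|\le\eta\,g(B)$ for all $B\subseteq U$.

We work with formal real combinations $\alpha=\sum_B\alpha(B)[B]$ of subsets of $U$. The *mass* of $\alpha$ is $\sum_B\alpha(B)$, and a *distribution* is a nonnegative combination of mass 1. Extend $g$ and $\hat g$ linearly to combinations. Extend the product $[B]*[C]=[B\cup C]$ bilinearly. This product is commutative and associative, and it multiplies masses.

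For distributions $\alpha$ and $\beta$, the product $\alpha*\beta$ is the distribution of the union of independent samples. Hence

$$g(\alpha*\beta)\le g(\alpha)+g(\beta),\qquad|\hat g(\alpha)-g(\alpha)|\le\eta\,g(\alpha).\tag{2}$$

For any combination $\alpha$, define a random variable and a seminorm by

$$\varphi_\alpha=\sum_B\alpha(B)\,\mathbf 1[B\cap R=\emptyset],\qquad\|\alpha\|=(\mathbb E\,\varphi_\alpha^2)^{1/2}.$$

A union misses $R$ exactly when both parts do, so $\varphi_{\alpha*\beta}=\varphi_\alpha\varphi_\beta$. If $\beta$ is a distribution, then $0\le\varphi_\beta\le1$. If $\gamma$ has mass 0, then $g(\gamma)=-\mathbb E\,\varphi_\gamma$. Therefore, for $\gamma,\gamma'$ of mass 0 and a distribution $\beta$,

$$\|\gamma\|^2=-g(\gamma*\gamma),\qquad|g(\gamma*\gamma')|\le\|\gamma\|\,\|\gamma'\|,\qquad\|\gamma*\beta\|\le\|\gamma\|.\tag{3}$$

The middle inequality is Cauchy–Schwarz. The first identity lets us estimate the seminorm from oracle values alone.

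Fix integers $L\ge1$ and $N\ge17L$. Put $\eta=1/N$ and $\tau=(12L+5)\eta\le1$. To approximate a distribution $\alpha$, we use the potential

$$\Psi(\nu)=-\hat g\bigl((\nu-\alpha)*(\nu-\alpha)\bigr)+\tau\,\hat g(\nu).$$

The first term estimates the squared error. The second keeps $g(\nu)$ small, which is needed for a relative guarantee.

**Algorithm 1.** Compress$(\alpha)$.

1. $\beta_0=\alpha$
2. **for** $j=1$ **to** $N$ **do**
3. &emsp;choose $B_j$ in the support of $\alpha$ minimizing $\Psi\bigl(\beta_{j-1}+([B_j]-\alpha)/N\bigr)$
4. &emsp;$\beta_j=\beta_{j-1}+([B_j]-\alpha)/N$
5. **return** $\beta_N=\frac1N\sum_{j=1}^N[B_j]$

**Lemma 2.** *Let $\alpha$ be a distribution supported on $s$ sets, and let $\hat g$ be an $\eta$-oracle. Algorithm 1 uses at most $s^2$ queries and $\mathrm{poly}(s,N)$ arithmetic and set operations. Its output $\nu$ satisfies*

$$g(\nu)\le(1+1/L)\,g(\alpha),\qquad\|\nu-\alpha\|^2\le24L\eta\,g(\alpha).$$

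**Proof.** All the required values of $\Psi$ are determined by the numbers $\hat g(B\cup C)$ with $B,C$ in the support of $\alpha$. This gives the cost.

Let $B$ be drawn from $\alpha$. Then $[B]-\alpha$ has mean zero. Since $[B]*[B]=[B]$, the mean of $([B]-\alpha)*([B]-\alpha)$ is $\alpha-\alpha*\alpha$. Expanding $\Psi$ gives

$$\mathbb E\,\Psi\bigl(\beta_{j-1}+([B]-\alpha)/N\bigr)=\Psi(\beta_{j-1})+\frac{\hat g(\alpha*\alpha)-\hat g(\alpha)}{N^2}.$$

The minimum in line 3 is at most this mean. By (2),

$$\hat g(\alpha*\alpha)-\hat g(\alpha)\le(1+3\eta)g(\alpha)\le2g(\alpha).$$

Also $\Psi(\beta_0)=\tau\hat g(\alpha)\le(\tau+\eta)g(\alpha)$. Summing over the $N$ steps yields

$$\Psi(\nu)\le(\tau+3\eta)\,g(\alpha).\tag{4}$$

For a lower bound, write $(\nu-\alpha)*(\nu-\alpha)=\nu*\nu-2\,\nu*\alpha+\alpha*\alpha$. By (2), the values of $\hat g$ and $g$ on this combination differ by at most $4\eta(g(\nu)+g(\alpha))$. Together with (3), this gives

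$$\Psi(\nu)\ge\|\nu-\alpha\|^2-4\eta\bigl(g(\nu)+g(\alpha)\bigr)+(\tau-\eta)\,g(\nu).\tag{5}$$

Combining (4) and (5) and substituting $\tau$, we obtain

$$\|\nu-\alpha\|^2+12L\eta\,g(\nu)\le12(L+1)\eta\,g(\alpha).$$

Both terms on the left are nonnegative, so both claims follow. □

### 4.2. Case of an independent union

Let $Y_1,\dots,Y_L$ be independent random subsets of $U$ with explicitly listed distributions $\lambda_1,\dots,\lambda_L$. We want

$$F=\mathbb E\,g(Y_1\cup\dots\cup Y_L)=g(\lambda_1*\dots*\lambda_L).$$

We could multiply the distributions one at a time and compress after each product. Lemma 2 bounds the error of this method only by a multiple of $\sqrt\eta$. The required accuracy would then be squared at each of the $T$ levels of the recursion. To avoid this loss, we also compress from the other end, and use the second pass to estimate the errors of the first.

**Algorithm 2.** Union$(\lambda_1,\dots,\lambda_L;\hat g,N)$.

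1. $\nu_0=\rho_L=[\emptyset]$
2. **for** $i=1$ **to** $L$ **do** $\nu_i=\text{Compress}(\nu_{i-1}*\lambda_i)$ and $\gamma_i=\nu_{i-1}*\lambda_i-\nu_i$
3. **for** $i=L$ **down to** $2$ **do** $\rho_{i-1}=\text{Compress}(\lambda_i*\rho_i)$
4. **return** $\hat F=\hat g(\nu_L)+\sum_{i=1}^L\hat g(\gamma_i*\rho_i)$

**Lemma 3.** *Let $N\ge100L^4$ and $\eta=1/N$. Suppose that $\hat g$ is an $\eta$-oracle for a coverage function $g$, and that each $\lambda_i$ is supported on at most $d$ sets. Then*

$$|\hat F-F|\le100L^4\eta F.$$

*Algorithm 2 uses $O(LN^2d^2)$ queries and $\mathrm{poly}(L,N,d)$ arithmetic and set operations.*

**Proof.** Every output of Compress is supported on at most $N$ sets, and every input on at most $Nd$ sets. This gives the cost.

By monotonicity, $g(\lambda_i)\le F$. Lemma 2 and (2) then give, by induction,

$$g(\nu_{i-1}*\lambda_i)\le(1+1/L)^{i-1}\,iF,\qquad g(\nu_i)\le(1+1/L)^i\,iF.$$

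The same argument applies to the second pass. Hence every input and output of Compress has $g$-value at most $3LF$. By Lemma 2, every compression error has seminorm at most

$$\xi=(72L^2\eta F)^{1/2}.$$

Let $\Lambda_i=\lambda_{i+1}*\dots*\lambda_L$, with $\Lambda_L=[\emptyset]=\rho_L$. For $2\le i\le L$,

$$\Lambda_{i-1}-\rho_{i-1}=\lambda_i*(\Lambda_i-\rho_i)+(\lambda_i*\rho_i-\rho_{i-1}).$$

The last inequality in (3) and the triangle inequality give $\|\Lambda_i-\rho_i\|\le L\xi$ for $1\le i\le L$.

Next, $\gamma_i*\Lambda_i=\nu_{i-1}*\Lambda_{i-1}-\nu_i*\Lambda_i$. Summing over $i$ gives $\Lambda_0=\nu_L+\sum_i\gamma_i*\Lambda_i$, and so

$$F=g(\nu_L)+\sum_{i=1}^Lg(\gamma_i*\rho_i)+\sum_{i=1}^Lg\bigl(\gamma_i*(\Lambda_i-\rho_i)\bigr).\tag{6}$$

Both $\gamma_i$ and $\Lambda_i-\rho_i$ have mass 0. By (3), the last sum has absolute value at most $L\cdot\xi\cdot L\xi=72L^4\eta F$.

It remains to replace $g$ by $\hat g$ in the other terms of (6). For $\nu_L$, the change is at most $3L\eta F$. Each $\gamma_i*\rho_i$ is a difference of two distributions whose $g$-values are at most $6LF$, so its change is at most $12L\eta F$. The total error is at most $(72L^4+12L^2+3L)\eta F\le100L^4\eta F$. □

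### 4.3. Case of a general graph

We now use the algorithm for time $r-1$ as the oracle for time $r$. Put

$$L=n^2,\qquad N_r=\lceil1/\varepsilon\rceil\,(100n^8)^{T-r}\quad(0\le r\le T).$$

All ties are broken by a fixed order.

**Algorithm 3.** Eval$(r,W,X)$, where $X\subseteq W\times\{0,\dots,r\}$.

1. $D=\{u:(u,r)\in X\}$ and $W'=W\setminus D$
2. **if** $D\cap S\neq\emptyset$ **then return** 1
3. **if** $r=0$ **then return** 0
4. list the distributions of $Y_*$ and the sets $Y_a$ in (1), and pad the list with $[\emptyset]$ to obtain $\lambda_1,\dots,\lambda_L$
5. **return** Union$(\lambda_1,\dots,\lambda_L;\ \text{Eval}(r-1,W',\cdot),\ N_{r-1})$

**Theorem 1.** *Given a CT-IC instance with rational probabilities and time restriction $T$, a seed set $S$, a node $v$ and $\varepsilon\in(0,1)$, one can compute $ap_{S,T}(v)$ and $\sigma(S,T)$ within a factor $1\pm\varepsilon$ in deterministic time $(n^T/\varepsilon)^{O(T)}\mathrm{poly}(\ell)$.*

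**Proof.** We show by induction on $r$ that Eval$(r,W,\cdot)$ is a $(1/N_r)$-oracle for $\Phi_W$ on $W\times\{0,\dots,r\}$, for every $W$. Lines 2 and 3 are exact by Lemma 1, which covers $r=0$.

In line 5, Eval$(r-1,W',\cdot)$ is a fixed function because the algorithm is deterministic. By induction it is a $(1/N_{r-1})$-oracle for the coverage function $\Phi_{W'}$, and $N_{r-1}\ge100L^4$. Lemmas 1 and 3 bound the relative error by $100n^8/N_{r-1}=1/N_r$. Thus Eval$(T,V,\{(v,T)\})$ approximates $ap_{S,T}(v)$ as required. Summing over $v$ approximates $\sigma(S,T)$.

Each call makes $O(n^2N_0^2T^2)$ recursive calls and $\mathrm{poly}(n,N_0,T)$ other operations. Both quantities are $(n^T/\varepsilon)^{O(1)}$. The recursion has depth $T$, so there are $(n^T/\varepsilon)^{O(T)}$ operations in total.

It remains to bound the size of the numbers. Let $\Delta\le2^\ell$ be the product of the input denominators. Every delay probability is a multiple of $1/\Delta$. In Algorithm 2, the coefficients of $\nu_L$ and $\gamma_i*\rho_i$ are multiples of $1/(N^2\Delta)$. By induction, all outputs at level $r$ have the common denominator $\prod_{j<r}(N_j^2\Delta)$, and they lie in $[0,2]$. The coefficients of the $\beta_j$ inside Compress are also multiples of $1/(N^2\Delta)$. Hence exact arithmetic needs only $O(T(\ell+\log N_0))$ bits per number. □

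Taking $pp_j=0$ for $j\ge1$ gives the IC model stopped after $T$ steps. In particular, Theorem 1 gives an FPTAS for directed two-terminal reliability with any fixed bound on the number of edges in the connecting path.

## 5. Influence maximization algorithms

We give two ways to select seeds. The first evaluates the spread on demand and attains ratio $1-1/e$ (Section 5.1). The second constructs one submodular function that serves all seed sets (Section 5.2).

### 5.1. Greedy selection

Let $1\le k\le n$ and $\mathrm{OPT}=\max_{|S|=k}\sigma(S,T)$.

**Algorithm 4.** Det-Greedy$(G,k,T,\varepsilon)$.

1. $S_0=\emptyset$
2. **for** $i=0$ **to** $k-1$ **do**
3. &emsp;estimate $\sigma(S_i\cup\{u\},T)$ for each $u\notin S_i$ by Theorem 1, with relative error $\varepsilon/(2k)$
4. &emsp;$S_{i+1}=S_i\cup\{u\}$ for a node $u$ with the largest estimate
5. **return** $S_k$

**Theorem 2.** *For every CT-IC instance with rational probabilities and every $\varepsilon\in(0,1)$, Algorithm 4 runs in deterministic time $(n^T/\varepsilon)^{O(T)}\mathrm{poly}(\ell)$, and*

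$$\sigma(S_k,T)\ge\bigl(1-(1-1/k)^k-\varepsilon\bigr)\,\mathrm{OPT}.$$

*With $\varepsilon=1/(9k)$, it achieves ratio at least $1-1/e$ in time $n^{O(T^2)}\mathrm{poly}(\ell)$.*

**Proof.** There are at most $kn\le n^2$ evaluations, which gives the running time. For the ratio we follow [3]. Put $x_i=\mathrm{OPT}-\sigma(S_i,T)$. By monotonicity and submodularity [1, Theorem 1], some node outside $S_i$ has marginal gain at least $x_i/k$. Every evaluated set has spread at most $\mathrm{OPT}$, so every estimate has absolute error at most $\varepsilon\,\mathrm{OPT}/(2k)$. Consequently,

$$x_{i+1}\le(1-1/k)\,x_i+\varepsilon\,\mathrm{OPT}/k .$$

Iterating gives $x_k\le((1-1/k)^k+\varepsilon)\,\mathrm{OPT}$. The last claim follows from

$$(1-1/k)^k\le e^{-1-1/(2k)}\le\frac1e\Bigl(1-\frac1{2k+1}\Bigr)\le\frac1e-\frac1{9k}.\qquad\square$$

The constant is optimal for every fixed $T\ge1$. Feige [8] proved that, unless P = NP, maximum $k$-coverage has no polynomial-time $(1-1/e+c)$-approximation for any constant $c>0$. The standard reduction creates one node for each set and $\lceil2k/c\rceil$ nodes for each element, and joins sets to their elements with $pp_0=1$. It uses one time step, and turns ratio $1-1/e+c$ for influence into ratio $1-1/e+c/2$ for coverage.

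### 5.2. An explicit submodular function

The estimates of Theorem 1 are computed separately for each $S$, so they need not form a submodular function. We now run the recursion (1) on a small sample space that does not depend on $S$.

Write $[M]=\{1,\dots,M\}$. A *rectangle* in $[M]^m$ is a product $J_1\times\dots\times J_m$ of arbitrary subsets of $[M]$. Lu [24] constructs a polynomial-time computable generator with seed length

$$O\bigl(\log M+\log m+\log^{3/2}(1/\zeta)\bigr)$$

under which the probability of every rectangle is within $\zeta$ of its uniform probability. The next lemma turns this additive error into a relative error.

**Lemma 4.** *Let $M\ge\max\{2,m\}$ be a power of two, and let $0<\delta\le1/2$. One can deterministically list a multiset $H$ of points of $[M]^m$, in time $M^{O(1)}2^{O(\log^{3/2}(1/\delta))}$, with the following property. For any $I_1,\dots,I_m\subseteq[M]$, let $p$ and $\tilde p$ be the probabilities that $z(a)\in I_a$ for some $a$, when $z$ is uniform on $[M]^m$ and on $H$, respectively. Then $|\tilde p-p|\le\delta p$.*

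**Proof.** Identify $[M]$ with the field of order $M$, and fix distinct field elements $x_1,\dots,x_m$. Take Lu's generator with $\zeta=\delta^2/2$. Add to its output the vector $(b+cx_a)_{a\le m}$, where $b$ and $c$ are uniform field elements, independent of each other and of the seed. Let $H$ list the results over all seeds, $b$ and $c$.

The coordinates of a uniform point of $H$ are uniform and pairwise independent. A translate of a rectangle is a rectangle, so $H$ still has error at most $\delta^2/2$ on rectangles.

Put $s=\sum_a|I_a|/M$. Suppose first that $s\le\delta$. The first two Bonferroni inequalities place both $p$ and $\tilde p$ in $[s-s^2/2,\,s]$. Hence $p\ge s/2$ and $|\tilde p-p|\le s^2/2\le\delta p$.

If $s>\delta$, then $p\ge1-e^{-\delta}\ge\delta/2$. The complementary event is a rectangle, so $|\tilde p-p|\le\delta^2/2\le\delta p$. □

**Theorem 3.** *Given a CT-IC instance with rational probabilities and $\varepsilon\in(0,1)$, one can construct sets $Z_1,\dots,Z_K\subseteq V$ and a rational $w>0$, in deterministic time*

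$$n^{O(T)}\,2^{O(T\log^{3/2}(2T/\varepsilon))}\,\mathrm{poly}(\ell),$$

*such that the monotone submodular function $\tilde\sigma(S)=w\,|\{j:Z_j\cap S\ne\emptyset\}|$ satisfies*

$$(1-\varepsilon)\,\sigma(S,T)\le\tilde\sigma(S)\le(1+\varepsilon)\,\sigma(S,T)\qquad\text{for all }S\subseteq V.$$

**Proof.** The case $E=\emptyset$ is trivial, so let $m=|E|\ge1$. Let $M$ be the least power of two with $M\ge4n^3T/\varepsilon$.

We first round the delays. Round the probability of each finite delay down to a multiple of $1/M$, and move the remainder to $\infty$. The original and rounded delays can be coupled so that they all agree except with probability at most $mT/M$. Thus the spread changes by at most $nmT/M\le\varepsilon/4$. A nonempty seed set has spread at least 1, and the empty set has spread 0 in both models. So the rounded spread is within a factor $1\pm\varepsilon/4$ of the original for every $S$.

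Below, $\Phi$ refers to the rounded model. Write the rounded delay of edge $a$ as $h_a(z(a))$, where $h_a$ is a fixed map and $z$ is uniform on $[M]^E$. Take $H$ from Lemma 4 with $\delta=\varepsilon/(4T)$.

For $v\in V$ and $\mathbf z=(z_T,\dots,z_1)\in H^T$, start from $W_T=V$ and $X_T=\{(v,T)\}$. For $r=T,\dots,0$, put $D_r=\{u:(u,r)\in X_r\}$. If $r\ge1$, put $W_{r-1}=W_r\setminus D_r$, and let $X_{r-1}$ be the set (1) formed from $(r,W_r,X_r)$ with the delays $h_a(z_r(a))$. Output the sets

$$Z(v,\mathbf z)=D_T\cup\dots\cup D_0$$

for all $v$ and $\mathbf z$, with $w=|H|^{-T}$. There are $n|H|^T$ sets, which gives the running time. The function $\tilde\sigma$ is a positive multiple of a coverage function, so it is monotone and submodular.

Now fix $S$ and $v$, and let $\mathbf z$ be uniform on $H^T$. Define $Q_r=1$ if $S$ meets $\bigcup_{j>r}D_j$, and $Q_r=\Phi_{W_r}(X_r)$ otherwise. Then $Q_T$ is the activation probability of $v$ in the rounded model. By Lemma 1, $Q_0=\mathbf 1[Z(v,\mathbf z)\cap S\ne\emptyset]$. We claim that for $1\le r\le T$,

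$$(1-\delta)\,Q_r\le\mathbb E[Q_{r-1}\mid z_T,\dots,z_{r+1}]\le(1+\delta)\,Q_r.\tag{7}$$

The conditioning fixes $X_r$, $W_{r-1}$ and $D_T,\dots,D_r$. If $S$ meets $\bigcup_{j\ge r}D_j$, then $Q_r=Q_{r-1}=1$.

Otherwise $Q_{r-1}=\Phi_{W_{r-1}}(X_{r-1})$. By Lemma 1, $Q_r$ is the mean of this same expression when $z_r$ is uniform on $[M]^E$. Write $\Phi_{W_{r-1}}(B)=\Pr[B\cap R\ne\emptyset]$, with $R$ independent of $z_r$. For each fixed value of $R$, formula (1) shows that the event $X_{r-1}\cap R\ne\emptyset$ is either certain or of the form "$z_r(a)\in I_a$ for some $a$". Applying Lemma 4 and averaging over $R$ proves (7).

By (7), $\mathbb E\,Q_0$ lies between $(1-\delta)^TQ_T$ and $(1+\delta)^TQ_T$. The sum of $\mathbb E\,Q_0$ over $v$ is $\tilde\sigma(S)$. Including the rounding error, $\tilde\sigma(S)$ lies between $(1-\varepsilon/4)^2\sigma(S,T)$ and $e^{\varepsilon/2}\sigma(S,T)$. These bounds imply the theorem. □

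**Seed costs.** For fixed $T$ and $\varepsilon$, Theorem 3 reduces influence maximization to explicit maximum coverage in deterministic polynomial time, under any constraint on the seeds. For example, Khuller, Moss and Naor [26] give a deterministic polynomial-time $(1-1/e)$-approximation for maximum coverage with arbitrary nonnegative costs and a budget. Applied to $\tilde\sigma$, it achieves ratio at least $(1-1/e)\frac{1-\varepsilon}{1+\varepsilon}\ge1-1/e-2\varepsilon$ for CT-IC with seed costs.

## 6. Conclusion

The submodularity theorem of Kim, Lee and Yu gives ratio $1-1/e$ when the influence spread can be evaluated. We showed that, for every fixed time restriction, the spread has a deterministic FPTAS on all graphs and for all rational probabilities. The optimal ratio is therefore attained in deterministic polynomial time. For fixed time restriction and accuracy, an explicit submodular approximation valid on all seed sets can also be constructed in polynomial time. Our exponents grow with $T$, and we leave open whether a deterministic algorithm can achieve these guarantees in time polynomial in both $n$ and $T$.
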